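# Incremental Maximization with an Expected Budget: Application to Influencer Campaigns

Claude

*Autonomous unpublished manuscript*

**Abstract.** In influence maximization with a budget that holds in expectation, the greedy oracle returns nested seed sets. The budget can therefore be raised without dismissing any influencer. We ask how much this property costs when computation is free. We show that the best ratio nested seed sets can guarantee at all budgets lies between $0.85$ and $\sqrt3/2\approx0.866$, compared with $1-1/e\approx0.632$ for greedy. The guarantee holds for every monotone objective and arbitrary node costs. For a campaign of $T\ge2$ rounds with unit costs, we also give one deterministic order of contracts whose prefixes all achieve the ratio $1-0.18(1+1/T)^2$. When only two budgets matter, the best ratio is exactly $8/9$. The same constant is the exact price of spending evenly across rounds.

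## 1 Introduction

*Influence maximization* (IM) asks for a seed set that activates as many users of a social network as possible. Under the Independent Cascade (IC) model, the expected spread is monotone and submodular (Kempe, Kleinberg and Tardos 2003). Greedy selection therefore achieves the ratio $1-1/e$ under a cardinality constraint (Nemhauser, Wolsey and Fisher 1978).

Wang, Yang, Xu and Truong (2020) study campaigns of $T$ rounds in which influencers charge different commissions and one global budget must hold *in expectation*. Their offline problem, IMB, asks for the best lottery over seed sets with a given expected cost. Perrault et al. (2020) also consider this constraint. The oracle of Wang et al. builds one greedy chain, randomizes between two consecutive members, and has ratio $1-1/e$.

The output of this oracle has two properties that IMB does not ask for. It is *nested*: a larger budget only adds influencers. It is also *even*: the two sets in the lottery differ by one node, so every round costs about the same. Nesting matters when money arrives in instalments and signed contracts cannot be cancelled. Optimal lotteries need not have either property. The ratio $1-1/e$ does not tell us how much of the loss is due to these properties and how much is due to greedy selection.

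Nested solutions under *hard* budgets are the subject of incremental maximization (Bernstein et al. 2022; Disser et al. 2023). For monotone submodular objectives with unit costs, Bienkowski et al. (2026) improve $1-1/e$ to $1/1.373\approx0.728$ without a limit on running time. They also show that no deterministic order can guarantee more than $0.8$. (These two figures are quoted from memory, and no proof below uses them.) We know of no nested guarantee above $1-1/e$ against the IMB optimum, which can exceed the hard-budget optimum.

The usual tool in this area is to buy optimal solutions along a randomly shifted geometric sequence of budgets (Goemans and Kleinberg 1998; Chrobak et al. 2008; Lin et al. 2010). We keep the random shift, but space the purchases by a clock that combines the budget with its *marginal value*.

**Our contribution.** We show that nesting costs at most $15\%$ of the optimum, and that it can cost $13.3\%$ on IC networks with unit costs (Theorems 1 and 3).

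A $T$-round campaign with unit costs is also an instance of deterministic incremental submodular maximization with a hard budget. On these instances our ratio exceeds $0.728$ for $T\ge5$ and the general barrier $0.8$ for $T\ge19$ (Theorem 2).

Finally, we determine two constants exactly. Nesting across two budgets costs a factor $8/9$, and so does even spending (Theorems 4 and 5). With unit costs, a global budget is thus worth at most $9/8$ times a per-round cardinality constraint, and this is tight.

We do not close the gap between $0.85$ and $\sqrt3/2$. Our results are existence results for known edge weights: the constructions take solutions of IMB as input, and IMB is NP-hard.

## 2 Budgeted IM with a Growing Budget

Let $\mathcal V$ be the node set. Each node $v$ has a cost $c(v)>0$, and $c(S)=\sum_{v\in S}c(v)$. The reward $f(S)$ is monotone, with $f(\emptyset)=0$ and $f(\mathcal V)>0$. The main example is the expected IC spread. We assume submodularity only where we say so.

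**Problem 1 (IMB).** Given $b\ge0$, find a random set attaining
$$\Phi(b)=\max\{\mathbb E f(S):\ \mathbb E c(S)\le b\}.$$

The function $\Phi$ is the least nondecreasing concave majorant of the points $(c(S),f(S))$. Its corners are attained by sets $O_0=\emptyset,O_1,\dots,O_r$. Write $c_i=c(O_i)$ and $f_i=f(O_i)$. The slopes
$$q_i=\frac{f_i-f_{i-1}}{c_i-c_{i-1}}$$
are positive and decreasing, and $\Phi$ is constant after $c_r$.

For $b\le c_r$, the *optimal lottery* mixes two consecutive corner sets and has expected cost $b$. For $b>c_r$, it is $O_r$. We write $\phi$ for the left derivative of $\Phi$.

**Problem 2 (Nested IMB).** Find random sets $(S_b)_{b>0}$ on one probability space such that $\mathbb E c(S_b)\le b$, and $S_b\subseteq S_{b'}$ whenever $b\le b'$. Maximize the *ratio* $\inf_{b>0}\mathbb E f(S_b)/\Phi(b)$.

We call such a family a *nested policy*. The oracle of Wang et al. is one, provided that the same uniform variable decides its lottery at every budget.

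In a campaign of $T$ rounds, a *contract* $(v,t)$ seeds node $v$ in round $t$. Rewards and costs add up over rounds. Repeating a one-round solution gives a campaign, and selecting a uniformly random round of a campaign gives a one-round solution. Both maps preserve nesting. Hence the optimal campaign with expected budget $B$ earns $T\Phi(B/T)$, and the best randomized nested ratio does not depend on $T$.

## 3 Nested Oracles

Our first oracle buys a sequence of optimal lotteries and keeps everything it buys. One purchase is made per unit of the clock
$$\tau(y)=\frac16\ln\frac{y}{\phi(y)^4},\qquad 0<y\le c_r. \tag{1}$$
The clock is increasing and left-continuous, and it tends to $-\infty$ as $y\to0$. For real $z$, let $y(z)=\max\{y\le c_r:\tau(y)\le z\}$.

> **Algorithm 1: NESTED-IMB**
>
> **Data:** the corner sets $O_0,\dots,O_r$. **Result:** $S_b$ for every $b>0$.
>
> 1. Draw $U$ uniformly from $[0,1)$.
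> 2. For each integer $j$, draw $Z_j$ from the optimal lottery for the budget $y(U+j)$.
> 3. Given $b$, let $z_b$ solve $\int_{-\infty}^{z_b}y(z)\,dz=b$.
> 4. Return $S_b=\bigcup_{j:\,U+j\le z_b}Z_j$.

**Theorem 1.** *For every monotone $f$ and all positive costs, Algorithm 1 is a nested policy with ratio at least $0.85$.*

The proof also applies to the envelope of any family of seed sets containing $\emptyset$. If that envelope is at least $\beta\Phi$, the resulting policy has ratio at least $0.85\beta$. In particular, this converts any $\beta$-combo-approximation family of Wang et al. into a nested policy.

Our second oracle uses the rounds of a campaign in place of randomness. Its clock depends only on the marginal value.

> **Algorithm 2: ORDER-IMB**
>
> **Data:** unit costs, the corner sets, $T$, and $L=0.865$. **Result:** an order of the contracts.
>
> For $j=1,2,\dots$:
>
> 1. Set $p_j=q_1e^{-(j-1)L/T}$.
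> 2. Set $D_j=O_i$, where $i$ is the largest index with $q_i\ge p_j$.
> 3. Add the nodes of $D_j$ to round $j\bmod T$ one at a time, always taking a remaining node of largest marginal gain in that round.
>
> Delete repeated contracts and append those that never appear.

The loop produces no new contract once every round contains $O_r$.

**Theorem 2.** *Let $f$ be monotone and submodular, let costs be unit, and let $T\ge2$. For every integer $1\le B\le T|\mathcal V|$, the first $B$ contracts of Algorithm 2 earn at least*
$$\Big(1-0.18\,(1+1/T)^2\Big)\,T\,\Phi(B/T).$$

The proof is in Appendix B.

## 4 Ratio Analysis

We first explain the choice of clock. Optimal sets for different budgets may be disjoint and still reach the same users. In that case every purchase must be paid for, but only the last one earns anything. Frequent purchases waste money, while rare purchases leave the policy holding an outdated set.

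A clock based on $\ln y$ alone ignores the corners of $\Phi$, where a purchase is most useful. A clock based on $\ln(1/\phi)$ alone must run fast enough to catch mild corners, and it then pays repeatedly at sharp ones. The clock (1) balances these effects.

*Proof sketch of Theorem 1 (see Appendix A for the full proof).* Let $N(y)=(z_b-\tau(y))^+$. This is the expected number of purchases whose budget is at least $y$. The policy satisfies
$$\mathbb E c(S_b)\le\int N(y)\,dy=b,\qquad \mathbb E f(S_b)\ge\int\min\{1,N(y)\}\,\phi(y)\,dy.$$
We add a multiple of the first integral identity to the shortfall $0.85\,\Phi(b)-\mathbb E f(S_b)$. For a suitable multiplier $\lambda$, the integrand depends only on $\ln(b/y)$ and $\phi(y)/\lambda$. Maximizing over the second quantity pointwise removes all dependence on the instance. One explicit integral remains, and it is negative. $\square$

Theorem 1 is within $0.017$ of the best possible.

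**Theorem 3.** *For every $\epsilon>0$, there is an IC network with unit costs on which every nested policy has ratio at most $\sqrt3/2+\epsilon$. This remains true if we only require each probability $\mathbb P(v\in S_b)$ to be nondecreasing in $b$.*

The network consists of disjoint teams of influencers with nested audiences. Team sizes grow by a factor close to $3+\sqrt3$, and audiences by a factor close to $1+\sqrt3$. The proof is in Appendix C.

## 5 One Top-Up and Even Spending

If the budget is raised only once, and both levels are known in advance, the loss can be determined exactly.

**Theorem 4.** *For every monotone $f$ and all budgets $b_1<b_2$, there are random sets $S_1\subseteq S_2$ with $\mathbb E c(S_i)\le b_i$ and $\mathbb E f(S_i)\ge\frac89\Phi(b_i)$ for $i=1,2$. The constant is best possible for IC networks with unit costs.*

We now turn to evenness, the second property of the greedy oracle.

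**Theorem 5.** *Let $f$ be monotone and submodular.*

1. *For every $b$, some lottery between two sets $S$ and $S\cup\{v\}$ has expected cost at most $b$ and expected reward at least $\frac89\Phi(b)$.*
2. *With unit costs and an integer budget $K$, some set of at most $K$ nodes has reward at least $\frac89\Phi(K)$.*

*For every even $K\ge2$, both bounds are best possible for IC networks with unit costs and budget $K$.*

Rounding the marginals of an optimal lottery gives the correlation-gap factor $1-1/e$ (Calinescu et al. 2011). The improvement comes from changing the marginals before rounding. The worst case for even spending needs only two rounds, with budgets $K/2$ and $3K/2$. Both theorems are proved in Appendix D.

## Appendix A: Analysis of Algorithm 1

### A.1 Definitions

For $s\in\mathbb R$ and $h>0$, let
$$N(s,h)=\Big(\frac14+\frac s6+\frac23\ln h\Big)^+,$$
and let $N(s,0)=0$. With $N=N(s,h)$, define
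$$\ell(s,h)=N-h\min\{1,N\}+(0.85h-1)\,\mathbf 1\{s\ge0\}.$$

We bound $\ell$ by a function $G$ of $s$ alone. Set $G(s)=0$ for $s\le-3/2$ and $G(s)=(s+3/2)^2/96$ for $-3/2<s<0$. On $[0,1.85]$, let $G$ interpolate the following values linearly.

| $s$ | $0$ | $0.5$ | $1$ | $1.5$ | $1.85$ |
|---|---|---|---|---|---|
| $G(s)$ | $0.0281$ | $-0.0239$ | $-0.0651$ | $-0.0968$ | $-0.1138$ |

After $1.85$, let $G$ continue with slope $1/6$.

### A.2 Preliminaries

**Lemma 1.** *For all $s\in\mathbb R$ and $h\ge0$, we have $\ell(s,h)\le G(s)$.*

*Proof.* Write $n=\frac14+\frac s6$.

Suppose first that $s<0$, so that $n<\frac14$ and $G(s)\ge0$. There are three cases.

- If $N=0$, then $\ell=0$.
- If $h\ge1$, then $N\le\frac14+\frac23(h-1)\le h$. Hence $N\le h\min\{1,N\}$ and $\ell\le0$.
- If $h<1$ and $N>0$, then $n>0$ and $N<1$. With $\zeta=-\ln h$,
$$\ell=N(1-h)\le\big(n-\tfrac23\zeta\big)\zeta\le\tfrac38n^2=G(s).$$

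Now suppose that $s\ge0$. On the interval of $h$ where $N=0$, the function $\ell=0.85h-1$ is increasing. We may therefore assume that $N=n+\frac23\ln h$. Then $\ell=\max\{\ell_1,\ell_2\}$, where
$$\ell_1=(0.85-n)(h-1)-0.15-\tfrac23(h-1)\ln h,$$
$$\ell_2=n-1+\tfrac23\ln h-0.15h.$$

Let $\chi(s)=\sup_{h>0}\max\{\ell_1,\ell_2\}$. For fixed $h$, both $\ell_1$ and $\ell_2$ are affine in $s$ with slope at most $1/6$. Thus $\chi$ is convex with slopes at most $1/6$. It suffices to check $\chi\le G$ at the five points of the table.

The maximum of $\ell_2$ is at $h=40/9$. Since $\ln(40/9)<1.49166$,
$$\ell_2\le s/6-0.4222. \tag{2}$$

For $\ell_1$, we use $(h-1)\ln h\ge2(h-1)^2/(h+1)$, which compares the logarithmic and arithmetic means of $h$ and $1$. Put $k=0.85-n$ and $w=h+1$, so that $\frac43-k=\frac{11}{15}+\frac s6>0$. The AM–GM inequality gives
$$\ell_1\le\frac{16}3-2k-0.15-\Big(\frac43-k\Big)w-\frac{16}{3w}
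\le2\Big(\sqrt{\tfrac43}-\sqrt{\tfrac{11}{15}+\tfrac s6}\Big)^2-0.15. \tag{3}$$

At the five points, the right side of (3) is less than
$$0.02803,\quad-0.02399,\quad-0.06511,\quad-0.09681,\quad-0.11404,$$
respectively. These values, and the values of (2), lie below those in the table. $\square$

**Lemma 2.** $\int_{-\infty}^\infty G(s)e^{-s}\,ds<0$.

*Proof.* The integral over $s<0$ equals
$$\frac1{48}\Big(e^{3/2}-\frac{29}8\Big)<0.0179.$$
Integrating by parts, the integral over $s\ge0$ equals
$$\begin{aligned}
&0.0281-0.104\,(1-e^{-0.5})-0.0824\,(e^{-0.5}-e^{-1})-0.0634\,(e^{-1}-e^{-1.5})\\
&\qquad-\tfrac{0.017}{0.35}\,(e^{-1.5}-e^{-1.85})+\tfrac16e^{-1.85}\\
&<0.0281-0.04092-0.01966-0.00917-0.00320+0.02621\\
&=-0.01864.
\end{aligned}$$
The sum of the two parts is negative. $\square$

### A.3 Proof of Theorem 1

The function $y(z)$ is positive and nondecreasing, and it decays exponentially as $z\to-\infty$. So $z_b$ exists, is unique, and increases with $b$. In particular, the sets $S_b$ are nested.

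Fix $b$. Let $N(y)=(z_b-\tau(y))^+$ for $y\le c_r$, and let $N(y)=0$ for $y>c_r$. For $y\le c_r$, we have $y\le y(z)$ if and only if $\tau(y)\le z$.

The cost of a union is at most the sum of the costs. Averaging over $U$ and applying Fubini's theorem, we get
$$\mathbb E c(S_b)\le\int_{-\infty}^{z_b}y(z)\,dz=\int_0^\infty N(y)\,dy=b. \tag{4}$$

The set $S_b$ contains the last purchase, whose clock reading $U+j$ is uniform on $(z_b-1,z_b]$. By monotonicity of $f$,
$$\mathbb E f(S_b)\ge\int_{z_b-1}^{z_b}\Phi(y(z))\,dz=\int_0^\infty\min\{1,N(y)\}\,\phi(y)\,dy. \tag{5}$$

Define $\lambda>0$ by
$$z_b=\frac14+\frac16\ln b-\frac23\ln\lambda.$$
Put $s(y)=\ln(b/y)$ and $h(y)=\phi(y)/\lambda$. Then $N(y)=N(s(y),h(y))$ for every $y>0$.

We now use (5), the identity $\Phi(b)=\int_0^b\phi$, and the identity $\int N-b=0$ from (4). Together with Lemmas 1 and 2, they give
$$\begin{aligned}
0.85\,\Phi(b)-\mathbb E f(S_b)
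&\le\lambda\int_0^\infty\ell\big(s(y),h(y)\big)\,dy\\
&\le\lambda b\int_{-\infty}^\infty G(s)e^{-s}\,ds<0. \qquad\square
\end{aligned}$$

## Appendix B: Analysis of Algorithm 2

Let $\gamma=1+1/T$ and $\rho=1-0.18\gamma^2$.

**Lemma 3.** *Let $T\ge2$. If $u\ge0$, $N\ge0$ and $|N-u/L|\le1/T$, then*
$$\min\{1,N\}-Ne^{-u}\ge(\rho-e^{-u})^+. \tag{6}$$
*The same inequality holds if $u<0$ and $N=0$.*

*Proof.* The second statement is immediate. For the first, we have $N\le2u+\frac12\le e^u$, so the left side of (6) is nonnegative. It also equals
$$1-e^{-u}-(1-N)^+(1-e^{-u})-(N-1)^+e^{-u}.$$
At most one of the last two terms is nonzero, so it suffices to bound each by $0.18\gamma^2$.

For $x\ge0$ we have $1-e^{-x}\le2x/(2+x)$. The AM–GM inequality then gives
$$(1-x/L)^+(1-e^{-x})\le\frac2L\big(\sqrt{2+L}-\sqrt2\big)^2<0.18.$$
Take $x=u/\gamma$. Since $(1-N)^+\le\gamma(1-x/L)^+$ and $1-e^{-u}\le\gamma(1-e^{-x})$, the first term is at most $0.18\gamma^2$.

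For the second term,
$$(N-1)e^{-u}\le\Big(\frac uL+\frac1T-1\Big)e^{-u}\le\frac{e^{-1-L}}L\,e^{L/T}\le0.18\gamma^2.$$
Here we used $e^{-1-L}/L<0.18$ and $e^{1/T}\le\gamma^2$. $\square$

*Proof of Theorem 2.* We analyze the list before repeated contracts are deleted, since deleting them can only increase the reward of each prefix. Suppose that the first $B$ steps end after a fraction $\theta\in(0,1]$ of $D_j$. Set $D_k=\emptyset$ for $k\le0$.

Define
$$N_i=\frac1T\Big(\#\{1\le k<j:\ p_k\le q_i\}+\theta\,\mathbf 1\{p_j\le q_i\}\Big).$$
Counting steps gives
$$B/T=\sum_i(c_i-c_{i-1})N_i.$$

The round that receives $D_j$ already contains $D_{j-T}$. Greedy marginal gains are nonincreasing by submodularity, so this round earns at least $(1-\theta)f(D_{j-T})+\theta f(D_j)$. The other rounds contain $D_{j-T+1},\dots,D_{j-1}$, respectively. The total reward $W$ therefore satisfies
$$W/T\ge\sum_i(f_i-f_{i-1})\min\{1,N_i\}.$$

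Let $u_i=\ln(q_i/p_j)$. If $u_i<0$, then $N_i=0$. Otherwise $TN_i=\lfloor u_iT/L\rfloor+\theta$, so that $|N_i-u_i/L|\le1/T$. Moreover, $p_j(c_i-c_{i-1})=(f_i-f_{i-1})e^{-u_i}$. By Lemma 3,
$$\begin{aligned}
\frac WT-p_j\frac BT&\ge\sum_i(f_i-f_{i-1})(\rho-e^{-u_i})^+\\
&=\int_0^\infty(\rho\,\phi(y)-p_j)^+\,dy\\
&\ge\rho\,\Phi(B/T)-p_j\frac BT. \qquad\square
\end{aligned}$$

## Appendix C: Proof of the Impossibility Result

### C.1 Layered networks

Fix positive integers $k_1,\dots,k_r$ and rationals $0=g_0<g_1<\dots<g_r$. The *layered network* has disjoint teams $A_1,\dots,A_r$ with $|A_i|=k_i$.

For each $j$ and each tuple $(v_j,\dots,v_r)\in A_j\times\dots\times A_r$, it has $M(g_j-g_{j-1})/(k_j\cdots k_r)$ followers. Each of these followers receives an arc of weight $1$ from each of $v_j,\dots,v_r$. There are no other arcs, and all nodes have unit cost. The integer $M$ is arbitrarily large and makes all follower counts integral.

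Clearly $f(A_i)\ge Mg_i$. If $S$ contains a fraction $x_i$ of team $A_i$ for each $i$, then
$$f(S)\le|S|+M\sum_j(g_j-g_{j-1})\Big(1-\prod_{i\ge j}(1-x_i)\Big). \tag{7}$$

The sum in (7) is at most $\int_0^\infty\min\{1,\sum_{i:\,g_i>z}x_i\}\,dz$. Splitting this integral at any $h\ge0$ gives
$$f(S)\le|S|+M\Big(h+\sum_ix_i(g_i-h)^+\Big). \tag{8}$$

### C.2 Proof of Theorem 3

Fix a rational $\sigma>1$ and put $R=\sigma+2$. Take $g_i=\sigma^i$ and $k_i=JR^i$, where the integer $J$ makes every $k_i$ integral.

Consider a policy with ratio $\rho$. Let $m_{ij}$ be the expected fraction of $A_i$ that it selects at budget $k_j$, and let $m_{i0}=0$. Monotonicity of the selection probabilities and the budget constraint give
$$d_{ij}:=m_{ij}-m_{i,j-1}\ge0,\qquad C_j:=\sum_iR^im_{ij}\le R^j.$$

Apply (8) at budget $k_j$ with $h=\sigma^{j-1}$, and use $\Phi(k_j)\ge M\sigma^j$. As $M\to\infty$,
$$\rho\le\frac1\sigma+\sum_{i\ge j}m_{ij}\big(\sigma^{i-j}-\sigma^{-1}\big)+o(1),$$
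where the error term does not depend on the policy. Let $K_n=\sum_{l=0}^n(\sigma^l-\sigma^{-1})$. Summing over $j$ yields
$$r\rho\le\frac r\sigma+\sum_j\sum_{i\ge j}d_{ij}K_{i-j}+o(1). \tag{9}$$

We have
$$K_{n+1}-K_n=\sigma(\sigma^n-\sigma^{-1})+K_0\le(\sigma+1)K_n,$$
and hence $K_n\le K_0R^n$. By summation by parts, the double sum in (9) is at most
$$K_0\sum_{j=1}^rR^{-j}(C_j-C_{j-1})\le K_0\Big((r-1)\Big(1-\frac1R\Big)+1\Big).$$

Since $K_0=1-1/\sigma$, we conclude that
$$\rho\le1-\frac{\sigma-1}{\sigma(\sigma+2)}+\frac1r+o(1).$$
At $\sigma=1+\sqrt3$, the first two terms sum to $\sqrt3/2$. We take $\sigma$ close to this value, then $r$ large, and then $M$ large. $\square$

## Appendix D: Proofs of the Exact Ratios

Both proofs end with the inequality $\frac1X+\frac1Y+\frac1Z\ge\frac9{X+Y+Z}$ for positive $X,Y,Z$.

### D.1 Proof of Theorem 4

For positive multipliers $\nu_1,\nu_2,\kappa_1,\kappa_2$, let
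$$\Lambda(S_1,S_2)=\sum_{i=1}^2\big(\nu_if(S_i)-\kappa_ic(S_i)\big).$$
By LP duality and continuity in the multipliers, it suffices to show that
$$\max_{S_1\subseteq S_2}\Lambda(S_1,S_2)\ge\sum_{i=1}^2\Big(\tfrac89\nu_i\Phi(b_i)-\kappa_ib_i\Big).$$

Couple the optimal lotteries for $b_1$ and $b_2$ through one uniform variable, so that their outcomes $O$ and $O'$ are corner sets in nondecreasing order. After taking expectations, it suffices to show for each outcome that
$$\delta:=\Lambda(O,O')-\max_{S_1\subseteq S_2}\Lambda(S_1,S_2)\le\frac{\nu_1f(O)+\nu_2f(O')}9. \tag{10}$$

We may assume that $\delta>0$, which implies $O\ne\emptyset$ and $O\ne O'$. The following numbers are then positive:
$$\begin{aligned}
X&=\nu_1f(O),&Y&=\nu_2f(O),&Z&=\nu_2\big(f(O')-f(O)\big),\\
x&=\kappa_1c(O),&y&=\kappa_2c(O),&z&=\kappa_2\big(c(O')-c(O)\big).
\end{aligned}$$

The nested pairs $(O,O\cup O')$, $(\emptyset,O')$, $(O,O)$ and $(O',O')$ give, respectively,
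$$\delta\le y,\qquad\delta\le X-x,\qquad\delta\le Z-z,\qquad\delta\le\frac{xz}y-\frac{XZ}Y.$$
Substituting the first three into the fourth, we obtain
$$\delta+\frac{XZ}Y\le\frac{(X-\delta)(Z-\delta)}\delta.$$
This rearranges to $1/\delta\ge1/X+1/Y+1/Z$. Hence $\delta\le(X+Y+Z)/9$, which is (10).

For tightness, take the layered network with $(k_1,k_2)=(1,3)$ and $(g_1,g_2)=(1,2)$, and the budgets $1$ and $3$. Let $m$ be the probability that $A_1$ is selected at budget $1$.

By (8) with $h=0$, the ratio at budget $1$ is at most $(2+m)/3+o(1)$. At budget $3$, the expected fraction of $A_2$ is at most $1-m/3$. By (8) with $h=1$, the ratio there is at most $1-m/6+o(1)$. The smaller of the two bounds is at most $8/9+o(1)$. $\square$

### D.2 Proof of Theorem 5

The case $b\ge c_r$ is trivial. Otherwise, the optimal lottery selects consecutive corner sets $O$ and $O'$ with probabilities $1-p$ and $p$. Rescale costs and rewards so that $c(O')=f(O')=1$, and write $a=c(O)$ and $g=f(O)$. Then
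$$b=a+p(1-a),\qquad\Phi(b)=g+p(1-g).$$

We use the following fact (Feige, Mirrokni and Vondrák 2011). If $F$ is submodular and $S$ contains each element of $A$ independently with probability $\theta$, then
$$\mathbb EF(S)\ge(1-\theta)F(\emptyset)+\theta F(A).$$

Consider two product distributions, each with expected cost at most $b$.

- Select each node of $O'$ with probability $b$. The reward is at least $b=\Phi(b)-(1-p)(g-a)$.
- Select $O$, and add each node of $O'$ with probability $b-a$. The reward is at least $g+(b-a)(1-g)=\Phi(b)-pa(1-g)$.

Let $\delta=\min\{(1-p)(g-a),\ pa(1-g)\}$. If $\delta>0$, then
$$g=(g-a)+a\ge\frac\delta{1-p}+\frac\delta{p(1-g)}.$$
Dividing by $g\delta$ gives
$$\frac1\delta\ge\frac1{(1-p)g}+\frac1{pg}+\frac1{p(1-g)}\ge\frac9{\Phi(b)}.$$
Thus one of the two distributions earns at least $\frac89\Phi(b)$.

We finish by pipage rounding (Ageev and Sviridenko 2004; Calinescu et al. 2011). The expected reward of a product distribution is multilinear in the marginals, with nonpositive mixed derivatives. It is therefore convex along any direction that raises one marginal and lowers another at constant cost. Moving to the better endpoint repeatedly leaves at most one fractional marginal, without reducing the reward.

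This proves part 1. With unit costs and an integer budget, the last marginal can be rounded up, which proves part 2.

For tightness, take the layered network with $(k_1,k_2)=(K/2,3K/2)$ and $(g_1,g_2)=(1,2)$. A fair coin between $A_1$ and $A_2$ shows that $\Phi(K)\ge3M/2$.

A set of at most $K$ nodes has $x_1+3x_2\le2$. By (7), its reward is at most
$$K+M\big(x_1+x_2(2-x_1)\big)\le K+M\Big(x_1+\frac{(2-x_1)^2}3\Big)\le K+\frac{4M}3.$$
The last step holds because the expression in $x_1$ is convex and equals $4/3$ at both $0$ and $1$.

A lottery between $S$ and $S\cup\{v\}$ with expected size at most $K$ only uses sets of at most $K$ nodes. Letting $M\to\infty$ shows that $8/9$ cannot be improved in either part. $\square$
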